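# The word length needed for converging posterior distributions in space debris monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasanen showed that the posterior distribution of a radar target, given $N=2^n$ exact averages of its echo in Gaussian white noise, converges almost surely to the analog posterior. We determine how far this survives quantization. We assume that each sample is quantized once, to one of $K_n$ values, by a rule that may depend on the earlier outputs, and that the solution uses only the record taken at that rate. For every bounded nonconstant signal model, almost sure convergence can be achieved if and only if $\sum_n e^{-cK_n^2}<\infty$ for all $c>0$. For nondecreasing $K_n$, the threshold is $\frac12\log_2\log\log N$ bits per sample. When the condition fails, every method converges to the analog posterior with probability zero. At the threshold, we find the smallest set of limit points that a method converging in probability can have.

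## 1. Introduction

A radar that monitors space debris receives a weak echo in noise, and the size and motion of the object are inferred from a digital record of it [2]. In the model of Lasanen [1], the analog observation is $Z=s(X)+\epsilon$, where $X$ is the unknown and $\epsilon$ is Gaussian white noise. After normalization, the receiver produces the $N=2^n$ samples

$$
g_{n,k}=Z(u_{n,k}),\qquad u_{n,k}=\sqrt N\,1_{((k-1)/N,\,k/N)},\qquad k=1,\dots,N. \tag{1}
$$

For a continuous $s$ and a continuous, compactly supported prior density, Theorem 4 of [1] gives almost sure convergence of the sampled posteriors to the analog posterior. The proof uses martingales, which are available because exact samples at one rate determine the samples at all lower rates. Quantized samples do not have this property.

We ask how many values $K_n$ a stored sample must be able to take. The samples are quantized once and in order. Each quantizer may depend on the earlier outputs, and any function of the resulting record may serve as the solution. Theorem 2 shows that, for every bounded nonconstant model, the conclusion of [1] can be retained exactly when

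$$
\sum_{n}e^{-cK_n^2}<\infty\qquad\text{for every }c>0. \tag{2}
$$

Convergence in probability needs only $K_n\to\infty$. At the critical size $K_n\asymp\sqrt{\log n}$, any solution that converges in probability keeps returning to the posteriors of the false observations $Z+h$, where $h$ ranges over an $L^2$-ball of explicit radius. The Bayesian solution with optimal quantizers has no other limit points.

Later work on posterior convergence treats linearly projected observations [3], approximated unknowns [4] and refined grids with a fixed data profile [5]. The cost of quantization in mean square is classical. One bit gives the efficiency $2/\pi$ [6], and the quantizers of least distortion are locally optimal for weak signals in Gaussian noise [7]. Information bounds that allow feedback are proved in [8] and [9].

These bounds concern one sample size at a time, whereas almost sure convergence depends on the joint behaviour of all the records. If the errors at different rates were independent and Gaussian, the ball would come from a limit theorem of Strassen's type [10], [11]. A designer could, however, try to make the rare large errors at different rates coincide. Section 4 shows that this does lower the mean number of bits if the converter may return to earlier samples. We prove that it cannot help a converter that reads each sample once. We have not found such an almost sure lower bound in the literature.

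Our main tool is a change of measure that adds a drift to the analog signal and leaves the law of the digital record exactly unchanged. We average it over many sampling rates with the standard truncated second moment method (see e.g. [12]). The upper bound combines Lindeberg's replacement method with the domination argument of [1].

## 2. The direct problem

We scale the observation time and the noise level $\sigma$ to one. For general $\sigma$, the radii of the balls below are multiplied by $\sigma$. Let $H=L^2([0,1])$, let $X$ have a prior distribution $\mu_{pr}$ on $\mathbb R^4$, and let $s:\mathbb R^4\to H$ be a Borel mapping. The model is *bounded* if $\|s\|$ is $\mu_{pr}$-essentially bounded, and *nonconstant* if $s$ is not $\mu_{pr}$-a.e. constant. The models in Theorem 4 of [1] are bounded.

Let $P_n$ be the orthogonal projection onto the span $M_n$ of the functions $u_{n,k}$, and write $f_{n,k}=(f,u_{n,k})$. A *step function* is an element of $\bigcup_nM_n$. We call $n$ the *level*.

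We identify $Z$ with the sequence $z\in\mathbb R^{\mathbb N}$ of its Haar coefficients, and set $Z(f)=\lim_nZ(P_nf)$ whenever the limit exists. Let $P$ be the law of pure noise. By the Cameron–Martin formula [13], its shift by $h\in H$ has the density

$$
\ell(h)=\exp\left(Z(h)-\tfrac12\|h\|^2\right). \tag{3}
$$

Null sets and convergence in probability therefore do not depend on the true signal. We compute under $P$, and the convergence and divergence statements then hold for $Z=s_0+\epsilon$ with any $s_0\in H$.

We will also use the fact that, for events $B$ and $F$,

$$
h\mapsto P(B\cap(F-h))\quad\text{is continuous on }H. \tag{4}
$$

To see this, approximate $1_F$ in $L^2(P)$ by a bounded continuous function $\chi$ of finitely many coordinates. By (3), $E|1_F-\chi|(Z+h)\le e^{\|h\|^2/2}\|1_F-\chi\|_{L^2(P)}$, so the approximation is locally uniform in $h$.

Throughout, $g$ denotes a standard normal variable. A *quantizer* is a Borel mapping $q:\mathbb R\to\mathbb N$. Its cells $q^{-1}(y)$ need not be intervals. Its *distortion* is

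$$
d(q)=E\big(g-E[g\,|\,q(g)]\big)^2. \tag{5}
$$

Among quantizers with at most $K$ values there is an *optimal* one, of least distortion $D(K)>0$. The Panter–Dite formula ([14], Theorems 4.12 and 6.2) states that

$$
\lim_{K\to\infty}K^2D(K)=\frac{\sqrt3\,\pi}{2}. \tag{6}
$$

A *sequential converter* at level $n$ produces the record $Y_n=(Y_{n,1},\dots,Y_{n,N})$, where $Y_{n,k}=q_{n,k}(g_{n,k})$ and the quantizer $q_{n,k}$ may depend on $Y_{n,1},\dots,Y_{n,k-1}$. The converter thus has unlimited digital memory but no analog memory. It is *memoryless* if it uses one quantizer $q_n$ for all samples.

For a sequence $d=(d_n)$ in $(0,1]$, put

$$
\rho(d)=\inf\Big\{r>0:\ \sum_n e^{-r^2/(2d_n)}<\infty\Big\}\in[0,\infty]. \tag{7}
$$

We first estimate the error of a memoryless converter. The following lemma lets us do this without assuming any smoothness of the signals.

**Lemma 1.** *Let $\kappa_n(f)=\sum_k|f_{n,k}|^3$. Then $\sum_n\kappa_n(f)\le C\|f\|^3$ for all $f\in H$.*

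**Proof.** The coefficients of $f$ on the two halves of a dyadic interval are $(f_{n,k}\pm b_{n,k})/\sqrt2$, where $b_{n,k}$ is the Haar coefficient of that interval. Let $b_n=(\sum_k|b_{n,k}|^3)^{1/3}$. Minkowski's inequality gives

$$
\kappa_{n+1}^{1/3}\le2^{-1/6}\big(\kappa_n^{1/3}+b_n\big).
$$

Iteration and Young's convolution inequality give $\sum_n\kappa_n\le C(\kappa_0+\sum_nb_n^3)\le C\|f\|^3$. ∎

For a memoryless converter, define

$$
e_{n,k}=g_{n,k}-E[g_{n,k}|Y_{n,k}],\qquad \eta_n(f)=\sum_kf_{n,k}e_{n,k},\qquad J_n(f)=E[e^{\eta_n(f)}|Y_n]. \tag{8}
$$

**Theorem 1.** *Let the converters be memoryless, with distortions $d_n\to0$. Let $R>0$ and $\|f\|\le R$. The following hold with constants that do not depend on $f$.*

*(a) $J_n(f)\to1$ almost surely, and $E\sup_nJ_n(f)^2\le C$.*

*(b) If $\rho(d)<\infty$ and $r>\rho(d)R$, then*

$$
\sum_nE\big[e^{4|\eta_n(f)|};\ |\eta_n(f)|>r\big]\le C. \tag{9}
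$$

*In particular, $E\sup_ne^{4|\eta_n(f)|}\le C$ and $\limsup_n|\eta_n(f)|\le\rho(d)\|f\|$ almost surely.*

**Proof.** For fixed $n$, the errors $e_{n,k}$ are independent and centered, with variance $d_n$. Write $e_{n,k}$ as the average of $2g_{n,k}$ and $-2E[g_{n,k}|Y_{n,k}]$. Jensen's inequality then gives $E\Psi(e_{n,k})\le E\Psi(2g)$ for convex $\Psi\geq 0$. Hence $Ee^{te_{n,k}}\le e^{2t^2}$, and $E|e_{n,k}|^pe^{c|e_{n,k}|}$ is bounded uniformly in $n$ for $p\ge1$ and $c\ge 0$.

(a) The variable $J_n(f)$ is the product of the independent factors $j_k=E[e^{f_{n,k}e_{n,k}}|Y_{n,k}]$. Since $E[e_{n,k}|Y_{n,k}]=0$, Taylor's formula gives

$$
1\le Ej_k\le1+\tfrac12d_nf_{n,k}^2+C|f_{n,k}|^3,\qquad \operatorname{Var}j_k\le Cf_{n,k}^4 .
$$

It follows that

$$
1\le EJ_n(f)\le e^{d_nR^2/2+C\kappa_n(f)},\qquad \operatorname{Var}J_n(f)\le C\kappa_n(f).
$$

By Lemma 1, the means tend to one and the variances have a bounded sum.

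(b) Choose $\rho(d)R<r_0<r$. Take a smooth $\Psi$ with $0\le\Psi(t)\le e^{4|t|}$ that vanishes for $|t|\le r_0$ and equals $e^{4|t|}$ for $|t|\ge r$. Then $|\Psi'''(t)|\le Ce^{4|t|}$.

In $E\Psi(\eta_n(f))$, replace the errors one at a time by independent $N(0,d_n)$ variables. At each step, the sum $S$ of the other terms satisfies $Ee^{4|S|}\le2e^{32R^2}$. The first two moments agree, so the $k$th replacement changes the expectation by at most $C|f_{n,k}|^3$. By Hölder's inequality, for any $0<\theta<1$,

$$
E\Psi(\eta_n(f))\le E\Psi\big(\sqrt{d_n}\,\|P_nf\|g\big)+C\kappa_n(f)\le C_\theta\, e^{-\theta r_0^2/(2d_nR^2)}+C\kappa_n(f).
$$

Choose $\theta$ with $\theta r_0^2>\rho(d)^2R^2$. Then (7) and Lemma 1 give (9). The bound on the supremum follows at once. The last claim follows from the Borel–Cantelli lemma with $R=\|f\|$. ∎

## 3. Convergence results

The posterior distribution given the analog observation is

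$$
\mu(dx|Z)=\frac{\ell(s(x))\,\mu_{pr}(dx)}{\int\ell(s(x))\,\mu_{pr}(dx)}. \tag{10}
$$

By Fubini's theorem, it is almost surely well defined and equivalent to the prior. In a bounded model we have almost surely, for all $h\in H$ at once,

$$
\mu(dx|Z+h)=\frac{e^{(h,s(x))}\mu(dx|Z)}{\int e^{(h,s(x))}\mu(dx|Z)}. \tag{11}
$$

This measure depends continuously on $h$ in total variation. The posterior given the digital record is

$$
\mu_n(dx|Y_n)=\frac{\ell_n(s(x))\,\mu_{pr}(dx)}{\int\ell_n(s(x))\,\mu_{pr}(dx)},\qquad \ell_n(f)=E[\ell(f)|Y_n]. \tag{12}
$$

Let $K_n$ be positive integers. A *digital solution* is any sequence of probability measures $T_n=T_n(Y_n)$ on $\mathbb R^4$, where $Y_n$ comes from a sequential converter whose quantizers have at most $K_n$ values. The *standard solution* is (12) for the memoryless converters with optimal quantizers. Put

$$
\rho_*=\inf\Big\{r>0:\ \sum_n\exp\Big(-\frac{r^2K_n^2}{\sqrt3\,\pi}\Big)<\infty\Big\},\qquad
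\mathcal C(Z)=\{\mu(\cdot|Z+h):h\in H,\ \|h\|\le\rho_*\}. \tag{13}
$$

Condition (2) says that $\rho_*=0$.

**Theorem 2.** *Let the model be bounded and nonconstant, and let $Z=s_0+\epsilon$ with $s_0\in H$.*

*(i) If $\rho_*=0$, the standard solution converges to $\mu(\cdot|Z)$ in total variation almost surely.*

*(ii) If $\rho_*>0$, then for every digital solution the event that $T_n\to\mu(\cdot|Z)$ weakly has probability zero.*

*(iii) If a digital solution converges weakly to $\mu(\cdot|Z)$ in probability, then its set of weak limit points almost surely contains $\mathcal C(Z)$.*

*(iv) If $K_n\to\infty$, the standard solution converges to $\mu(\cdot|Z)$ in total variation in probability. If $\rho_*<\infty$, it is almost surely relatively compact in total variation, and its set of limit points is exactly $\mathcal C(Z)$.*

For nondecreasing $K_n$, the formula for the abscissa of convergence of a Dirichlet series gives

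$$
\rho_*^2=\sqrt3\,\pi\,\limsup_{n\to\infty}\frac{\log n}{K_n^2}.
$$

In this case almost sure convergence is possible exactly when $\log_2K_n-\frac12\log_2\log\log N\to\infty$.

The false limits can be far from the truth. Suppose that $\rho_*=\infty$, that $s$ is continuous and that the prior has compact support. Let $x^*$ maximize $\|s\|$ on the support, and assume that no other point of the support gives the same echo. Then $x^*$ is the only maximizer of $(s(x^*),s(\cdot))$ on the support. Letting $\lambda\to\infty$ with $h=\lambda s(x^*)$ in (11) shows that every solution in (iii) almost surely has the point mass at $x^*$ as a weak limit point, whatever the true signal is.

The lower bounds follow from the next theorem, which applies to arbitrary statistics. We regard $T_n(Y_n)$ as a function of $z$.

**Theorem 3.** *Consider sequential converters in which every quantizer used at level $n$ has distortion at least $d_n$. Let $T_n=T_n(Y_n)$ take values in a separable metric space, and suppose that $T_n\to G$ in probability on an event $A$. Let $h\in H$ and $\|h\|\le\rho(d)$. Then, for almost every $z\in A$, the point $G(z)$ is a limit point of the sequence $T_n(z+h)$.*

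We prepare the proof with three lemmas. Fix a step function $h$ and a number $r$ with $\|h\|<r<\rho(d)$.

For infinitely many integers $L$ there is a set $\mathcal N_L$ of $\Lambda=\lceil e^{r^2L/2}\rceil$ levels such that

$$
d_n\ge1/L,\qquad n\ge L,\qquad |n-m|\ge L\qquad\text{for distinct }n,m\in\mathcal N_L. \tag{14}
$$

Indeed, let $r<r'<r''<\rho(d)$ and $\nu(L)=\#\{n:d_n\ge1/L\}$. If $\nu(L)\le e^{r'^2L/2}$ for all large $L$, then

$$
\sum_ne^{-r''^2/(2d_n)}\le\sum_L\nu(L)e^{-r''^2(L-1)/2}<\infty,
$$

which contradicts (7). So $\nu(L)>e^{r'^2L/2}$ for infinitely many $L$. For such $L$, discard the first $L$ of these levels and keep every $L$th of the rest. At least $\Lambda$ levels remain when $L$ is large. Below, $L$ tends to infinity through these values, and constants may depend on the fixed step functions and on $r$.

**Lemma 2.** *If $L$ is large and $d(q)\ge1/L$, there is a Borel function $\varphi$ such that*

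$$
E[\varphi(g)|q(g)]=0,\qquad E[g\varphi(g)]=1,\qquad E\varphi(g)^2\le L+1,\qquad|\varphi|\le4L^2. \tag{15}
$$

**Proof.** Let $c_y$ be the mean of $g$ given $q(g)=y$ and $|g|\le L$, with $c_y=0$ if this event is null. Put

$$
e(t)=(t-c_{q(t)})1_{\{|t|\le L\}},\qquad v=Ee(g)^2 .
$$

Then $|e|\le2L$, $E[e(g)|q(g)]=0$ and $E[ge(g)]=v$. Moreover,

$$
1/L\le E(g-c_{q(g)})^2\le v+4E[g^2;|g|>L].
$$

Thus $v\ge1/(L+1)$ for large $L$, uniformly in $q$. Take $\varphi=e/v$. ∎

For $n\in\mathcal N_L$, let $\varphi_{n,k}$ be the function that Lemma 2 attaches to $q_{n,k}$. It is determined by the earlier outputs. Define

$$
w_n=\prod_{k=1}^{2^n}\big(1+h_{n,k}\varphi_{n,k}(g_{n,k})\big). \tag{16}
$$

Since $|h_{n,k}|\le\|h\|_\infty2^{-L/2}$, all factors are uniformly close to one for large $L$. Each has conditional mean one given the earlier samples, so $w_n$ is a probability density.

Given $Y_n$, all the quantizers are known and each sample is confined to one cell. The samples are therefore conditionally independent, and (15) gives $E[w_n|Y_n]=1$. Thus $w_n$ does not change the law of the record. The next lemma shows that it nevertheless shifts the analog observation by $h$.

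**Lemma 3.** *For every step function $f$, as $L\to\infty$,*

$$
\max_{n\in\mathcal N_L}E\Big|E\big[w_ne^{iZ(f)-i(f,h)}\,\big|\,Y_n\big]-E\big[e^{iZ(f)}\,\big|\,Y_n\big]\Big|^2\to0 .
$$

**Proof.** Take $L$ so large that $f,h\in M_L$. We drop the index $n$ and put $\delta=2^{-n/2}$, so that $f_k$ and $h_k$ are $O(\delta)$. By conditional independence, the two conditional expectations are $\prod_k\alpha_k$ and $\prod_k\beta_k$, where

$$
\alpha_k=E\big[(1+h_k\varphi_k(g_k))e^{if_k(g_k-h_k)}\,\big|\,Y_1,\dots,Y_k\big],\qquad
\beta_k=E\big[e^{if_kg_k}\,\big|\,Y_1,\dots,Y_k\big].
$$

By Taylor's formula, the difference of the integrands is

$$
h_k\varphi_k(g_k)+if_kh_k\big(g_k\varphi_k(g_k)-1\big)+O\big(L^2\delta^3(1+g_k^2)\big).
$$

Let $\gamma_k=\alpha_k-\beta_k$, and let $E'$ denote expectation given $Y_1,\dots,Y_{k-1}$. By (15), the first term contributes nothing to $\gamma_k$, and the second contributes nothing to $E'\gamma_k$. Hence

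$$
|E'\gamma_k|\le CL^2\delta^3,\qquad E'|\gamma_k|^2\le CL^4\delta^4,\qquad E'|\beta_k-1|^2\le C\delta^2 .
$$

By the Cauchy–Schwarz inequality, both $|E'[\gamma_k\overline{\beta_k}]|$ and $E'|\gamma_k|^2$ are at most $\theta:=CL^4\delta^3$.

Put $B_k=\prod_{j\le k}\beta_j$ and $\Delta_k=\prod_{j\le k}\alpha_j-B_k$. Then $|\beta_k|\le1$, $|B_k|\le1$ and

$$
\Delta_k=\Delta_{k-1}\beta_k+(\Delta_{k-1}+B_{k-1})\gamma_k .
$$

Expanding the square gives

$$
E'|\Delta_k|^2\le|\Delta_{k-1}|^2+5\theta\big(1+|\Delta_{k-1}|^2\big).
$$

Thus $1+E|\Delta_N|^2\le e^{5N\theta}$, and $N\theta\le CL^42^{-L/2}\to0$. ∎

The second moment of a single $w_n$ can be exponentially large in $L$. The next lemma will show that, after truncation, their average over $\mathcal N_L$ is bounded in $L^2(P)$.

**Lemma 4.** *For large $L$ and distinct $n,m\in\mathcal N_L$,*

$$
E[w_n;\ w_n>\Lambda]\le C/L,\qquad E[w_nw_m]\le e^{3\|h\|^2}.
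$$

**Proof.** Write $x_k=h_{n,k}\varphi_{n,k}(g_{n,k})$. Under the measure $w_nP$, the conditional law of $g_{n,k}$ given the earlier samples has density $1+x_k$ with respect to $N(0,1)$. We have $(1+x)\log(1+x)=x+x^2/2+O(|x|^3)$. By (15), the conditional mean of $\log(1+x_k)$ under $w_nP$ is therefore at most $(1+o(1))h_{n,k}^2L/2$. Its conditional variance is at most $Ch_{n,k}^2L$.

Consequently $\log w_n$ is at most $(1+o(1))\|h\|^2L/2$ plus a centered variable of variance at most $CL$. Since $\log\Lambda\ge r^2L/2$ and $r>\|h\|$, Chebyshev's inequality gives the first claim.

For the second claim, let $n<m$ and $M=2^{m-n}\ge2^L$. Fix the $k$th interval of level $n$, and let $E'$ denote expectation given all level $m$ samples before it. Let $\xi_1,\dots,\xi_M$ be the level $m$ samples inside it, and put

$$
S=g_{n,k}=M^{-1/2}\sum_j\xi_j,\qquad a=h_{n,k},\qquad t=a/\sqrt M .
$$

Since $h$ is constant on this interval, the corresponding factors of $w_n$ and $w_m$ are $1+a\varphi(S)$ and $R_M$, where

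$$
R_j=\prod_{l\le j}\big(1+t\varphi_l(\xi_l)\big).
$$

Under $E'$, the function $\varphi$ is fixed, and $\varphi_j$ is determined by $\xi_1,\dots,\xi_{j-1}$. We claim that

$$
|E'[\varphi(S)R_M]|\le3|a|. \tag{17}
$$

Put $\psi_j(u)=\varphi_j(u)-u$. By (15), $\psi_j(\xi_j)$ is conditionally orthogonal to $1$ and $\xi_j$, and its conditional second moment is at most $L$. We have

$$
R_M=1+aS+t\sum_j\psi_j(\xi_j)+t\sum_j(R_{j-1}-1)\varphi_j(\xi_j). \tag{18}
$$

The first two terms contribute exactly $a$ to $E'[\varphi(S)R_M]$.

Consider the third term. For $j<M$,

$$
E'[\varphi(S)|\xi_1,\dots,\xi_j]=\Phi_j\Big(M^{-1/2}\sum_{l\le j}\xi_l\Big),
$$

where $\Phi_j$ is the convolution of $\varphi$ with the $N(0,(M-j)/M)$ density. Differentiating the density gives $|\Phi_j''|\le CL^2M/(M-j)$. Expand $\Phi_j$ to first order in $\xi_j/\sqrt M$. The constant and linear terms are orthogonal to $\psi_j(\xi_j)$, and the remainder is at most $CL^2\xi_j^2/(M-j)$. Hence

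$$
|E'[\varphi(S)\psi_j(\xi_j)]|\le\frac{CL^3}{M-j+1}.
$$

This also holds for $j=M$, because $|\varphi|\le4L^2$. So the third term contributes at most $C|a|L^3M^{-1/2}\log M$, which is at most $|a|$ for large $L$.

For the last term, put $x=a^2(L+1)$, which is at most one for large $L$. Then $E'R_j=1$ and $E'R_j^2\le(1+t^2(L+1))^M\le e^x$. The summands are martingale differences, so this term has second moment at most $x(e^x-1)\le2x^2$. It contributes at most $CL^3a^2$, which is again at most $|a|$ for large $L$. This proves (17).

It follows that $E'[(1+a\varphi(S))R_M]\le1+3a^2$. All factors are positive, so we may condition successively over the intervals of level $n$. We obtain $E[w_nw_m]\le\prod_k(1+3h_{n,k}^2)\le e^{3\|h\|^2}$. ∎

**Proof (Theorem 3).** If $\rho(d)=0$, then $h=0$ and we only need an almost surely convergent subsequence. Assume that $\rho(d)>0$.

Let $O$ be an open set in the metric space. Put

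$$
E_n=\{T_n\in O\},\qquad B=A\cap\{G\in O\},
$$

and let $F$ be the event that only finitely many $E_n$ occur. Since the topology has a countable base, it suffices to prove that

$$
P(B\cap(F-h))=0. \tag{19}
$$

By (4), we may assume that $h$ is a step function with $\|h\|<\rho(d)$.

Define

$$
U_L=\frac1\Lambda\sum_{n\in\mathcal N_L}1_{E_n},\qquad
V_L=\frac1\Lambda\sum_{n\in\mathcal N_L}1_{E_n}\,w_n1_{\{w_n\le\Lambda\}}.
$$

The diagonal terms in $EV_L^2$ have sum at most one. Lemma 4 therefore gives $EV_L^2\le1+e^{3\|h\|^2}$. Along a subsequence, $U_L$ and $V_L$ converge weakly in $L^2(P)$ to nonnegative functions $U$ and $V$.

Since $P(B\setminus E_n)\to0$, we have $U=1$ almost surely on $B$. At every point of $F$ we have $V_L=0$ for large $L$, because $\min\mathcal N_L\ge L$. By uniform integrability, $E[V1_F]=0$.

The event $E_n$ is determined by $Y_n$. Lemma 3 and the first part of Lemma 4 thus give

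$$
E\big[Ve^{iZ(f)}\big]=E\big[Ue^{iZ(f)+i(f,h)}\big]
$$

for every step function $f$. These transforms determine a finite measure on $\mathbb R^{\mathbb N}$. Hence $VP$ is the image of $UP$ under the shift by $h$, and

$$
0=E[V1_F]=E[U(Z)1_F(Z+h)]\ge P(B\cap(F-h)).
$$

This is (19). ∎

**Proof (Theorem 2).** Put $d_n=D(K_n)$. If $K_n\to\infty$, then (6) gives $\rho(d)=\rho_*$. Otherwise both numbers are infinite. We apply Theorem 3 with $G=\mu(\cdot|Z)$ and the Prokhorov metric.

(ii) Let $A$ be the event that $T_n\to G$, and suppose that $P(A)>0$. Since the model is nonconstant, there is a Haar function $h_0$ for which $(h_0,s(\cdot))$ is not $\mu_{pr}$-a.e. constant. By (4), some small nonzero multiple $h$ of $h_0$ satisfies $\|h\|\le\rho_*$ and $P(A\cap(A-h))>0$.

For almost every $z$ in this intersection, the sequence $T_n(z+h)$ converges to $G(z+h)$ and has $G(z)$ as a limit point. Thus $\mu(\cdot|z+h)=\mu(\cdot|z)$. By (11), $(h,s(\cdot))$ is then $\mu_{pr}$-a.e. constant, a contradiction.

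(iii) Apply Theorem 3 with $A$ equal to the whole space and with $-h$ in place of $h$. Shifts preserve null sets, so for each $h$ with $\|h\|\le\rho_*$, the measure $\mu(\cdot|Z+h)$ is almost surely a limit point of $T_n(Z)$. Take a countable dense set of such $h$. The claim follows because (11) is continuous in $h$ and the set of limit points is closed.

(iv) Let $K_n\to\infty$. Conditioning first on the exact samples of level $n$ and then on $Y_n$, we obtain

$$
\ell_n(f)=\exp\Big(Z(P_nf)-\tfrac12\|P_nf\|^2-\eta_n(f)\Big)J_n(f). \tag{20}
$$

Here $E\eta_n(f)^2\le d_n\|f\|^2\to0$. By Theorem 1(a), $\ell_n(f)\to\ell(f)$ in probability. These variables are positive with mean one, so they converge in $L^1(P)$. Integrating over the prior gives

$$
E\int|\ell_n(s(x))-\ell(s(x))|\,\mu_{pr}(dx)\to0,
$$

which proves convergence in probability.

Now let $\rho_*<\infty$. This implies $K_n\to\infty$. Apply Hölder's inequality to (20), followed by Doob's inequality and Theorem 1. Uniformly for $f$ in a bounded set,

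$$
E\sup_n\ell_n(f)\le\Big(E\sup_ne^{4Z(P_nf)}\Big)^{1/4}\Big(E\sup_ne^{4|\eta_n(f)|}\Big)^{1/4}\Big(E\sup_nJ_n(f)^2\Big)^{1/2}\le C .
$$

By Theorem 1 and Fubini's theorem, almost every $z$ has the following properties.

- The function $\sup_n\ell_n(s(x))$ is $\mu_{pr}$-integrable.
- For $\mu_{pr}$-a.e. $x$, we have $J_n(s(x))\to1$ and $Z(P_ns(x))\to Z(s(x))$.
- The bound $\limsup_n|\eta_n(f)|\le\rho_*\|f\|$ holds for all finite rational combinations $f$ of Haar functions. For $\mu_{pr}$-a.e. $x$, it also holds for $f=s(x)-P_ms(x)$ and every $m$.

Fix such a $z$. Every subsequence has a further subsequence along which $\eta_n$ converges on each Haar function. The limit is a linear functional on the step functions with norm at most $\rho_*$. It therefore equals $-(h,\cdot)$ for some $h$ with $\|h\|\le\rho_*$. Along this subsequence, for $\mu_{pr}$-a.e. $x$ and every $m$,

$$
\limsup|\eta_n(s(x))+(h,s(x))|\le2\rho_*\|s(x)-P_ms(x)\| .
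$$

Letting $m\to\infty$ and using (20), we get $\ell_n(s(x))\to e^{(h,s(x))}\ell(s(x))$ almost everywhere. By dominated convergence, this also holds in $L^1(\mu_{pr})$. So the posteriors along the subsequence converge in total variation to $\mu(\cdot|z+h)$.

The sequence is thus relatively compact, and its limit points lie in $\mathcal C(z)$. By relative compactness, its weak limit points are also limit points in total variation. The reverse inclusion now follows from (iii).

(i) This is (iv) with $\rho_*=0$. ∎

The obstruction is not special to posterior distributions.

**Corollary 1.** *For the converters of Theorem 3 with $\rho(d)>0$, every almost surely convergent sequence $T_n(Y_n)$ in a separable metric space has an almost surely constant limit.*

**Proof.** By Theorem 3, the limit satisfies $G(Z+h)=G(Z)$ almost surely for each small $h$, and by iteration for each $h\in H$. By (3), $E[\chi(G)\ell(h)]=E\chi(G)$ for all bounded Borel functions $\chi$. The variables $\ell(h)$ span a dense subspace of $L^2(P)$, so $\chi(G)$ is almost surely constant. ∎

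In particular, when (2) fails, no matched filter output $Z(f)$ with $f\ne0$ is an almost sure limit of such statistics. Theorem 1 of [1] is then lost as well.

Theorem 3 also covers words of variable length. If $q(g)$ has entropy at most $\log_2K$ bits, Shannon's rate distortion bound gives $d(q)\ge K^{-2}$. Part (ii) of Theorem 2 therefore remains true if each quantizer at level $n$ is only required to have entropy at most $\log_2K_n$.

## 4. Converters that return to earlier samples

Finally, we show that the threshold $\frac12\log_2\log n$ is not a consequence of the mean bit count alone. A converter that holds its samples and reads them repeatedly can save a whole logarithm. It does so by making many levels reproduce the same rounding error.

**Theorem 4.** *Let the model be bounded. There are procedures that, at level $n$, only compare single samples $g_{n,k}$ with thresholds, choosing each comparison from the earlier answers, and that have the following properties.*

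*(a) Under pure noise, the mean number of comparisons per sample is at most $(\frac12+o(1))\log_2\log\log n$.*

*(b) There are functions $T_n$ of the level $n$ answers that converge to $\mu(\cdot|Z)$ in total variation almost surely.*

**Proof.** Let $m_1=1$ and $m_{j+1}=2^{m_j}$. For large $n$, choose $j$ with $m_j\le n<m_{j+1}$. Put $m=m_j$ and $\lambda=2\sqrt{\log\log n}$. Let $[t]$ be the multiple of $1/j$ nearest to $t$, and let $\Gamma=(\mathbb Z+\frac12)/j$ be the set where this rounding jumps.

We treat each interval of level $m$ separately. Its sample $S=g_{m,k}$ is the normalized sum of $2^{n-m}$ samples of level $n$. In round $0$, find the integer parts of these samples, at a mean cost of $O(1)$ comparisons each. In round $l\geq1$, find the $l$th binary digit of each. Let $S_l$ be the conditional mean of $S$ after round $l$. Stop at the first round $\tau$ with $\operatorname{dist}(S_\tau,\Gamma)>\lambda2^{-\tau}$, and report $\hat g_k=[S_\tau]$.

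After round $l$, the samples are conditionally independent and lie in intervals of length $2^{-l}$. Hoeffding's inequality [15] gives

$$
P\big(|S-S_l|>t2^{-l}\ \big|\ \text{rounds }0,\dots,l\big)\le2e^{-2t^2}. \tag{21}
$$

Taking $t=\lambda$, we obtain for large $n$

$$
P(\tau>l)\le2P\big(\operatorname{dist}(S,\Gamma)\le2\lambda2^{-l}\big)\le Cj\lambda2^{-l}.
$$

Hence $E\tau\le\log_2(j\lambda)+C$. Since $j$ grows more slowly than every iterated logarithm of $n$, this proves (a).

The errors $\zeta_k=\hat g_k-[g_{m,k}]$ are independent. They are symmetric, because the procedure commutes almost surely with a change of sign. Apply (21) on each event $\{\tau=l\}$. This gives $P(\zeta_k\ne0)\le2(\log n)^{-8}$. Since $|\zeta_k|\le1+|S-S_\tau|$, it also gives uniformly Gaussian tails. By the Cauchy–Schwarz inequality,

$$
E\big[\zeta_k^2e^{|\zeta_k|}\big]\le C(\log n)^{-4}.
$$

Let $f$ be a step function and put $\theta=(\log n)^2$. Since $n<2^m$, we have $\theta|f_{m,k}|\le1$ for large $n$. Therefore

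$$
E\exp\Big(\pm\theta\sum_kf_{m,k}\zeta_k\Big)\le e^{C\|f\|^2}.
$$

Markov's inequality and the Borel–Cantelli lemma show that $\sum_kf_{m,k}\zeta_k\to0$ almost surely.

The remaining error $\sum_kf_{m,k}([g_{m,k}]-g_{m,k})$ depends on $n$ only through $j$. It is centered with variance at most $\|f\|^2/j^2$, so it also tends to zero almost surely. Thus

$$
\hat Z_n(f):=\sum_kf_{m,k}\hat g_k\to Z(f)\qquad\text{almost surely.}
$$

Let $\mu^{(p)}$ be the posterior given the exact samples of level $p$. As in [1], Doob's inequality and dominated convergence give $\mu^{(p)}\to\mu(\cdot|Z)$ in total variation almost surely. The measure $\mu^{(p)}$ is a continuous function of the finitely many numbers $Z(u_{p,k})$. Replacing them by $\hat Z_n(u_{p,k})$ gives statistics $T_{n,p}$ that converge almost surely to $\mu^{(p)}$ as $n\to\infty$.

Choose increasing integers $n_p$ with

$$
P\Big(\sup_{n\ge n_p}\|T_{n,p}-\mu^{(p)}\|_{TV}>2^{-p}\Big)<2^{-p},
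$$

and set $T_n=T_{n,p}$ for $n_p\le n<n_{p+1}$. The Borel–Cantelli lemma gives (b). ∎

We do not claim that the count in Theorem 4 is optimal.
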